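# Beyond Discovery: Causal Effects and Counterfactuals in Location-Scale Noise Models with Hidden Mediators

Claude

*Autonomous unpublished manuscript*

## Abstract

Discovery methods for location-scale noise models with hidden variables (LSNM-UV) return a graph in which a bidirected edge may stand for a hidden confounder or for a hidden mediator. We ask which causal questions such a graph can answer. When the latent DAG is known, we give a necessary and sufficient, polynomial-time criterion for identifying the joint law of any finite family of nested counterfactuals. It identifies effects that the do-calculus cannot, and it determines exactly which hidden mediators remove this gain. When only the projected mixed graph is known, we give a second complete criterion, under which every identifiable effect is also identifiable for each individual. When bows are not excluded and only the visibility pattern is known, deciding identifiability is coNP-hard.

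## 1 Introduction

Identification from a known graph is well understood when the mechanisms are unrestricted. The ID algorithm is complete for interventional distributions, and it fails exactly on the structures called hedges [2–4]. Complete methods also exist for counterfactuals [3, 5]. A further line of work starts from the equivalence class returned by constraint-based discovery [6, 7].

Restrictions on the mechanisms allow more. Linear Gaussian models are globally identifiable exactly on arid graphs [8, 9], and generically identifiable effects have been characterized in linear non-Gaussian models [10]. For nonlinear mechanisms that are monotone in a scalar noise, counterfactuals can be computed by preserving conditional ranks [11]. Nasr-Esfahany et al. [12] give sufficient conditions for bijective mechanisms in three particular structures. Schultheiss and Bühlmann [13] allow hidden confounders and mediators, and give sufficient conditions for effects on one target with the other covariates held fixed.

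Khan, Shimizu and Pham [1], extending [14, 15], study causal discovery in the two-level model

$$x_i=f_i^1(K_i)+g_i^1(K_i)\,\eta_i,\qquad \eta_i=f_i^2(Q_i)+g_i^2(Q_i)\,\epsilon_i ,$$

where $K_i$ and $Q_i$ are the observed and hidden parents of $x_i$. The results above do not say what their graph can be used for. One reason is that the model has two kinds of causal influence: a direct edge leaves $\eta_i$ alone, whereas a hidden mediator can change it arbitrarily. Another is that the graph draws mediators and confounders with the same symbol, so applying the do-calculus to it can give wrong answers. To our knowledge, identification of general effects and counterfactuals in this setting has not been studied.

The main idea is that each variable has an identifiable *rank residual*, which survives an intervention provided certain mediators keep their inputs. Our contributions are:

- **Counterfactuals with hidden mediators.** Three graphical conditions characterize the identifiable nested counterfactuals on every latent DAG (Theorem 3). Two of them concern mediators.
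- **Inference from the projected graph.** We characterize the effects identifiable from the graph of [1]. A comparison of neighborhoods decides whether a bidirected edge can conceal a causal path (Theorem 5).
- **The cost of bows.** If invisible pairs may also conceal direct edges, the decision problem is coNP-hard (Theorem 6).
- **Algorithm.** A sound and complete two-stage procedure returns a sampler for every identifiable query (Theorem 7).

The proofs build on the factorization of Tian and Pearl [2], on rank preservation [11], and on the parity constructions of [3, 16].

## 2 Preliminaries

### 2.1 Mixed graphs and closures

Let $V$ index the observed variables. In a mixed graph on $V$, a set is *connected* if it is connected by the bidirected edges inside it. The *districts* of a set are its connected components. We write $\mathrm{pa}(F)$ for the union of the parent sets of the members of $F$.

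The *closure* $\langle i\rangle$ [9] is the largest connected set containing $i$ in which every vertex has a directed path to $i$ inside the set. It is obtained from $V$ by alternately keeping the ancestors of $i$ and the district of $i$. A set $F$ is *closed* if $\langle i\rangle\subseteq F$ for all $i\in F$.

### 2.2 Three descriptions of a latent DAG

Let $G$ be a DAG on observed and hidden variables. A directed path is *hidden* if all its interior vertices are hidden.

**Definition 2.1 (Mediation graph).** The mediation graph $H$ of $G$ has vertex set $V$ and

- a *direct edge* $j\to i$ if $x_j$ is a parent of $x_i$;
- a *mediated edge* $j\rightsquigarrow i$ if a hidden path of length at least two leads from $x_j$ to $x_i$;
- a bidirected edge $i\leftrightarrow j$ if some hidden variable has hidden paths to both $x_i$ and $x_j$.

This is the usual latent projection with its directed edges labeled, and a pair may carry all three edges. Paths, parents and closures in $H$ use both kinds of directed edge. We write $D_i$ for the mediated parents of $i$, and $D(F)=\bigcup_{i\in F}D_i$.

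**Definition 2.2 (Projected ADMG and visibility pattern [1]).** Let $N_i$ consist of $x_i$, its hidden parents, and all ancestors of those hidden parents. The projected acyclic directed mixed graph (ADMG) is $(A,B)$, where $A$ is the set of direct edges and $B$ joins $i\ne j$ when $N_i\cap N_j\neq\varnothing$. Pairs in $B$ are *invisible*. The *visibility pattern* consists of $B$ and the *visible edges*, which are the direct edges on pairs outside $B$.

The pairs in $B$ are those joined by an unobserved backdoor path or an unobserved causal path. The algorithm of [1] targets the visibility pattern. This equals $(A,B)$ when the ADMG is bow-free, that is, when no invisible pair carries a direct edge. We take the graph as given and do not use the recovery theorems of [1].

### 2.3 Queries and identifiability

A *term* for variable $i$ has one of two forms:

- a *symbol* belonging to $i$, which stands for a treatment value;
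- a *natural term* $x_i[(c_j)_{j\in\mathrm{pa}(i)}]$, where each *argument* $c_j$ is a term for $j$.

A natural term denotes the value of $x_i$ when its parents in $H$ are set to the arguments. A *query* is a finite list of terms. Its *subterms* are these terms, their arguments, and so on.

For example, under $do(x_T=\tau)$ the potential outcome $x_i(\tau)$ is the symbol $\tau_i$ if $i\in T$, and is $x_i[(x_j(\tau))_j]$ otherwise. Terms without symbols are the factual variables.

We give the symbols independent standard normal values. The *law of a query* is the joint law of its symbols and terms. Our statements therefore concern Lebesgue-almost every choice of treatment values.

**Definition 2.3 (Identifiability).** A quantity is identifiable from $G$ if it agrees in any two models on $G$ with the same observed law. It is identifiable from an ADMG, or from a visibility pattern, if this holds for any two models on possibly different latent DAGs with that description.

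## 3 The Causal Model

Every variable $v$ of $G$, observed or hidden, follows the LSNM-UV equation of [1]:

$$v=f_v^1(K_v)+g_v^1(K_v)\big(f_v^2(Q_v)+g_v^2(Q_v)\,\epsilon_v\big). \tag{1}$$

**Assumption 1.** The functions are Borel, the scales are positive, and the noises are independent. The noise of each observed variable has a density. The observed density $p$ is positive almost everywhere.

As is usual in effect identification, functions may ignore arguments and faithfulness is not imposed. Substituting the hidden equations gives

$$x_i=f_i^1(x_{K_i})+g_i^1(x_{K_i})\,\eta_i,\qquad \eta_i=\phi_i(x_{D_i},\epsilon). \tag{2}$$

All natural terms are evaluated by (2) with the same noise vector $\epsilon$. For a point $x$, put $\eta_i(x)=(x_i-f_i^1(x_{K_i}))/g_i^1(x_{K_i})$. Let $p_F(x)$ be the density of $x_F$ under $do(x_{V\setminus F})$, so that $p_V=p$ and $p_\varnothing=1$.

## 4 Identifiability results

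Full proofs are in Appendix A. Define the *rank residual*

$$\rho_i(x)=\frac{\int_{-\infty}^{x_i}p_{\langle i\rangle}(x_{-i},y)\,dy}{p_{\langle i\rangle\setminus\{i\}}(x)} .$$

**Lemma 1 (Rank residuals).** *The function $\rho_i$ is identifiable from $G$. For almost every $x_{\mathrm{pa}(\langle i\rangle)}$ it is an increasing bijection of $x_i$ onto $(0,1)$, with inverse denoted $\lambda_i(\,\cdot\mid x)$. It depends on $x$ only through $\eta_{\langle i\rangle}(x)$ and $x_{D(\langle i\rangle)}$.*

For $F\subseteq V$, let $\mathrm{up}(F)$ be the set of vertices that start a directed path inside $F$ whose last edge is mediated.

**Lemma 2 (Transport).** *Let $F'$ be closed, with $\mathrm{up}(F)\subseteq F'\subseteq F$. If $p_F$ is identifiable from $G$, then so is $p_{F'}$.*

*Proof sketch.* Intervening additionally on $F\setminus F'$ changes no mediated input of $F$. The rank residuals of $F'$ therefore keep their values, and inverting them gives the new values of $x_{F'}$. ∎

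Unlike the marginalization step of ID, Lemma 2 can remove an ancestor of the remaining vertices. The next two definitions describe its limits.

**Definition 4.1 (Coherence).** For a set $\mathcal C$ of terms, the *expansion* $\mathrm{ex}_F(\mathcal C)$ is obtained by repeatedly adding the arguments of every natural term whose variable lies in $F$. It is *coherent* if it contains at most one term for each variable, and no symbol for a variable in $F$.

**Definition 4.2 (Mediated hedge).** A mediated hedge of a connected set $C$ is a connected set $F\supsetneq C$ with $F\setminus C\subseteq\mathrm{up}(F)$.

Given a query, let $S$ be the set of variables that have a natural subterm. For a district $C$ of $S$, let $\mathcal D_C$ collect the arguments $c_j$, $j\in D_i$, of all natural subterms of all variables $i\in C$.

**Theorem 3.** *For every latent DAG $G$, the law of a query is identifiable from $G$ if and only if the following hold.*

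- **(R)** *For every $i$ and every natural subterm $c$ of variable $i$, the expansion $\mathrm{ex}_{\langle i\rangle}(\{c\})$ is coherent.*
- **(M)** *For every district $C$ of $S$, the expansion $\mathrm{ex}_C(\mathcal D_C)$ is coherent.*
- **(H)** *No district of $S$ has a mediated hedge.*

*Proof sketch.* By (R) and (M), all natural subterms of a variable share one rank residual. By (M), a single reference world reproduces the mediated inputs of each district. By (H), Lemma 2 identifies the density of that world. If a condition fails, we construct a parity identity that holds in the factual world but not in the query. Two models can then use opposite sides of the identity without changing the observed law. ∎

Condition (R) is the counterpart of aridity in linear models [8, 9]. Conditions (M) and (H) are vacuous without mediators. If every directed edge is mediated, (H) is the usual hedge criterion. Our counterexamples have all scales equal to one, so the criterion is also complete for the additive two-level model.

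**Corollary 4.** *Let $T$ and $Y$ be disjoint, and let $S$ be the set of vertices with a directed path to $Y$ in $H$ that avoids $T$ (so $Y\subseteq S$).*

1. *The law of $x_Y(\tau)$ is identifiable from $G$ if and only if $\langle i\rangle\cap T=\varnothing$ for all $i\in S$ and (H) holds.*
2. *The law of $(x,x_Y(\tau))$ is identifiable from $G$ if and only if $\langle i\rangle\cap T=\varnothing$ for all $i\in S$ and no mediated edge lies on a directed path from $T$ through $S$ to $Y$.*

**Example 1 (Beyond the do-calculus).** Take $t\to m\to y\leftarrow w$ and $t\leftrightarrow w\leftrightarrow m$. The set $\{t,m,w\}$ is an ordinary hedge, so the do-calculus does not identify the effect of $t$ on $y$. All closures are singletons, and Corollary 4 does identify it. If $\Phi$ is the conditional distribution function of $x_m$ given $x_t$, the density of $x_y(\tau)$ is

$$\mathbb E\Big[\,p\big(\,\cdot\mid \Phi^{-1}(\Phi(x_m\mid x_t)\mid\tau),\,x_w\big)\Big],$$

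where $p(\,\cdot\mid x_m,x_w)$ is the conditional density of $x_y$. The edges into $y$ may be mediated. If instead $t\rightsquigarrow m$, then (H) fails.

**Example 2 (A downstream mediator).** Take $t\to m\rightsquigarrow n\to y\leftarrow w$, with bidirected edges from $w$ to each of $t,m,n$. The only edge leaving the treatment is direct, and all closures are singletons. However, $\{t,m,n,w\}$ is a mediated hedge of $\{m,n,w\}$, so the effect on $y$ is not identifiable. Deleting $w\leftrightarrow n$ restores identification, although the mediator remains on the causal path.

**Example 3 (Natural direct effect).** Take the complete unconfounded graph in the order $t,w,m,y$, and the query $x_y[\tau,\,x_w[\tau],\,x_m[\tau',x_w[\tau']]]$. Here $w$ is a recanting witness [17]. The query is identifiable exactly when there is no mediated edge from $t$ to $w$, whatever the other five edges are. Sufficiency agrees with the rank-preservation argument in [18].

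We now suppose that only $(A,B)$ is known. Let $\mathrm{nb}[i]$ consist of $i$ and its $B$-neighbors, and let $\mathrm{an}_A(t)$ consist of $t$ and its ancestors under $A$.

**Definition 4.3 (Domination).** A vertex $i$ *dominates* $t$ if $i\notin\mathrm{an}_A(t)$ and $\mathrm{nb}[a]\subseteq\mathrm{nb}[i]$ for all $a\in\mathrm{an}_A(t)$.

**Theorem 5.** *Let $(A,B)$ be any ADMG, and let $T,Y$ be disjoint. Compute closures and the set $S$ of Corollary 4 in $(A,B)$. The following are equivalent.*

1. *The law of $x_Y(\tau)$ is identifiable from $(A,B)$.*
2. *There is a map $\Gamma$, determined by $(A,B)$ and $p$, such that $x_Y(\tau)=\Gamma(x,\tau)$ almost surely in every model with this ADMG and density.*
3. *There are no $t\in T$ and $i\in S$ such that $t\in\langle i\rangle$ or $i$ dominates $t$.*

*Proof sketch.* If $x_t$ is an ancestor of a hidden parent of $x_i$, then $i$ dominates $t$. Without domination, the intervention preserves $\eta_S$, and rank residuals give $\Gamma$. With domination, a mediator from $t$ to $i$ can be inserted without changing $(A,B)$, and Theorem 3 applies. ∎

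Thus population effects and individual counterfactuals are identifiable from the projected ADMG in exactly the same cases. This is false when $G$ is known, as the graph $t\rightsquigarrow y$ shows.

**Example 4 (Ruling out a mediator).** Read the graph of Example 1 as a projected ADMG. Then $w$ dominates $t$, and the effect on $y$ is not identifiable. Now add a variable $z$ whose only edge is $z\leftrightarrow t$. A mediator from $t$ to $w$ would force $z\leftrightarrow w$, so there is none. The effect becomes identifiable for every individual.

Condition 3 can be checked in polynomial time. Under the bow-free assumption it applies directly to the output targeted in [1]. Without that assumption, no such test exists unless P = NP.

**Theorem 6.** *Deciding whether the effect of one variable on another is identifiable from a visibility pattern is coNP-hard.*

*Proof sketch.* Visible edges, together with acyclicity, forbid chosen pairs of vertices from lying on one causal path. This encodes satisfiability, as in the forbidden-pairs problem of [19]. ∎

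## 5 Identification method

Number $V$ in a topological order of $H$, and write $F_{\le i}$ and $F_{<i}$ for initial parts of $F$. When (R) and (M) hold, we use two kinds of tuples of terms.

- For a natural subterm $c$ of variable $i$, let $x^c$ be the tuple $\mathrm{ex}_{\langle i\rangle}(\{c\})$.
- For a district $C$ of $S$, define the *reference world* $x^C$. For $j\notin C$, let $x_j^C$ be the term for $j$ in $\mathrm{ex}_C(\mathcal D_C)$, or a fresh symbol if there is none. For $j\in C$, let $x_j^C=x_j[x^C_{\mathrm{pa}(j)}]$.

**Algorithm 1 (LSNM-ID).** *Input:* $H$, $p$ and a query.

*Stage 1: identify the district densities.*

1. If (R) or (M) fails, return FAIL.
2. For each district $C$ of $S$, start from $F=V$ and repeat the following until $F$ is stable:
   - replace $F$ by its district containing $C$, updating $p_F$ by Equation (4) of Appendix A.1;
   - replace $F$ by $C\cup\mathrm{up}(F)$, updating $p_F$ by Lemma 2.
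3. If some final $F$ differs from its $C$, return FAIL.

*Stage 2: return the following sampler.*

4. Draw all symbols.
5. For $i\in S$ in increasing order, with $C$ the district of $i$:
   - draw $x_i^C$ from the conditional density $p_{C_{\le i}}(x^C)/p_{C_{<i}}(x^C)$;
   - give each natural subterm $c$ of variable $i$ the value $\lambda_i(\rho_i(x^C)\mid x^c)$.

**Theorem 7.** *Algorithm 1 returns FAIL exactly when the query is not identifiable from $G$. Otherwise its sampler has the law of the query. The graph operations take time polynomial in $|V|$ and the number of subterms.*

## 6 Conclusion

We characterized the counterfactuals identifiable in LSNM-UV from the latent DAG, and the effects identifiable from the projected ADMG. Direct edges permit identification beyond the do-calculus, and conditions (M) and (H) say exactly when hidden mediators prevent it.

Our notion of identifiability covers all models satisfying Assumption 1. The counterexamples are discontinuous and are not claimed to be faithful. Further assumptions, such as faithfulness or completeness of an instrument, may therefore identify more. We have not addressed finite-sample estimation.

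## Appendix A. Theoretical proofs

### A.1 Interventional densities

Let $\omega$ collect the noises of the hidden variables. Given $\omega$, the variable $\phi_i(z_{D_i},\epsilon)$ is affine in $\epsilon_i$ with positive slope. It therefore has a finite density $\kappa_i(e\mid z_{D_i},\omega)$. This density involves only the noises of hidden variables with a hidden path to $x_i$. Conditioning on $\omega$ gives

$$p_F(x)=\frac{q_F(\eta_F(x)\mid x_{D(F)})}{\prod_{i\in F}g_i^1(x_{K_i})},\qquad q_F(e\mid z)=\mathbb E\prod_{i\in F}\kappa_i(e_i\mid z_{D_i},\omega). \tag{3}$$

We use four facts. The first two are the rules of [2].

**(P1)** If $F'\subseteq F$ and $\mathrm{pa}(F')\cap F\subseteq F'$, then $p_{F'}=\int p_F\,dx_{F\setminus F'}$. To see this, integrate in reverse topological order.

**(P2)** Over disjoint sets with no bidirected edge between them, $q$ and $p$ factorize, because the factors involve disjoint parts of $\omega$. Hence, for a district $C$ of $F$,

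$$p_C=\prod_{i\in C}p_{F_{\le i}}/p_{F_{<i}}, \tag{4}$$

and by (P1) the right side is determined by $p_F$.

**(P3)** We have $0<p_F<\infty$ almost everywhere. Indeed, $p_F$ integrates to one in $x_F$, and $p_F(x)=0$ forces $p(x)=0$ by (3).

**(P4)** Any tuple of terms for distinct variables has an absolutely continuous law. Indeed, condition on $\omega$ and on the noises and symbols of the variables before $i$. A term for $i$ is then either standard normal or a nondegenerate affine function of $\epsilon_i$.

By (P4), functions identified almost everywhere can be evaluated at such tuples.

### A.2 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The closure is reached from $V$ by ancestor steps and district steps, so (P1) and (4) identify $p_{\langle i\rangle}$. Since $i$ has no child in $\langle i\rangle$, (P1) shows that the denominator of $\rho_i$ is the full integral of $p_{\langle i\rangle}$ over $x_i$. Thus $\rho_i$ is an identifiable distribution function in $x_i$. By (P3) its density is positive almost everywhere, which gives the bijection.

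Substitute $y=f_i^1+g_i^1e$ in the integral. With $J=\langle i\rangle\setminus\{i\}$, Equation (3) gives

$$\rho_i(x)=\frac{\int_{-\infty}^{\eta_i(x)}q_{\langle i\rangle}\big(\eta_J(x),e\mid x_{D(\langle i\rangle)}\big)\,de}{q_J\big(\eta_J(x)\mid x_{D(J)}\big)},$$

which has the stated dependence. ∎

*Proof of Lemma 2.* Take one symbol $\tau_j$ for each $j\notin F'$. With the same noises, let $x$ be the world under $do(x_{V\setminus F}=\tau_{V\setminus F})$, and let $x'$ be the world under $do(x_{V\setminus F'}=\tau)$.

Every parent in $F$ of a vertex of $\mathrm{up}(F)$ lies in $\mathrm{up}(F)\subseteq F'$. Hence $x$ and $x'$ agree on $\mathrm{up}(F)\cup(V\setminus F)$, and this set contains $D(F)$. By (2), $\eta_v(x')=\eta_v(x)$ for all $v\in F'$. Since $F'$ is closed, Lemma 1 gives $\rho_i(x')=\rho_i(x)$ for $i\in F'$. Therefore, almost surely,

$$x_i'=\lambda_i(\rho_i(x)\mid x')\qquad(i\in F').$$

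The right side uses only earlier coordinates of $x'$. So $x'$ is an identifiable function of $x$ and $\tau_{F\setminus F'}$. These two are independent, and $p_F$ determines the law of $x$. The law of $x'$ is thus identifiable, and it determines $p_{F'}$. ∎

### A.3 Sufficiency in Theorem 3

Assume (R), (M) and (H). We show that Algorithm 1 returns a correct sampler.

**Step 1: districts are closed.** Let $c$ be a natural subterm of variable $i$. Each vertex of $\langle i\rangle$ reaches $i$ inside $\langle i\rangle$. By (R), $x^c$ therefore contains exactly one term for each variable in $\langle i\rangle\cup\mathrm{pa}(\langle i\rangle)$, and those for $\langle i\rangle$ are natural. Hence $\langle i\rangle\subseteq S$. Since $\langle i\rangle$ is connected, it lies in the district of $i$ in $S$.

**Step 2: Stage 1 identifies each $p_C$.** The set $V$ is closed, and every district of a closed set is closed. If $F$ is closed and $i\in\mathrm{up}(F)$, then every vertex of $\langle i\rangle$ reaches $i$ inside $F$, so $\langle i\rangle\subseteq\mathrm{up}(F)$. With Step 1, this shows that $C\cup\mathrm{up}(F)$ is closed. Every update is therefore justified by (4) or Lemma 2. The final $F$ is connected and satisfies $F\setminus C\subseteq\mathrm{up}(F)$. By (H), it equals $C$.

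**Step 3: each variable has one rank.** By (M), $\mathcal D_C$ contains exactly one term $z_j^C$ for each $j\in D(C)$. All natural subterms of a variable $v\in C$ thus have the same effective noise $\eta_v^*=\phi_v(z^C_{D_v},\epsilon)$.

Whenever $j$ has a term in $\mathrm{ex}_C(\mathcal D_C)$, that term is $x_j^C$. For $j\notin C$ this is the definition. For $j\in C$ the term is natural and its arguments lie in the expansion, so the claim follows by induction. In particular,

$$x^C_{D(C)}=z^C,\qquad \eta_C(x^C)=\eta_C^*. \tag{5}$$

Let $c$ be a natural subterm of variable $i\in C$. The tuples $x^c$ and $x^C$ have the same effective noises on $\langle i\rangle$ and the same coordinates on $D(\langle i\rangle)$. By Lemma 1, $\rho_i(x^c)=\rho_i(x^C)$. Hence $c=\lambda_i(\rho_i(x^C)\mid x^c)$ almost surely.

**Step 4: the draws have the right law.** Each subterm and each reference term is a function of the symbols $\tau$ and of $\eta_S^*$. A term for $j$ uses only $\eta^*_{S_{\le j}}$. Write $z^C(e,\tau)$ for the resulting functions. Given $\tau$ and $\omega$, the vector $\eta^*_{S_{\le i}}$ has density

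$$\prod_C\ \prod_{v\in C_{\le i}}\kappa_v\big(e_v\mid z^C_{D_v}(e,\tau),\omega\big).$$

Different districts involve disjoint parts of $\omega$. Averaging over $\omega$ therefore gives $\prod_C q_{C_{\le i}}(e\mid z^C(e,\tau))$.

For $i\in C$, the conditional density of $\eta_i^*$ given $\tau$ and $\eta^*_{S_{<i}}$ is consequently $q_{C_{\le i}}/q_{C_{<i}}$. This conditioning is equivalent to conditioning on the symbols and all earlier terms. By (3) and (5), the conditional density of $x_i^C$ is $p_{C_{\le i}}(x^C)/p_{C_{<i}}(x^C)$.

Steps 3 and 4 show that the sampler is correct in each model. Its ingredients are determined almost everywhere by $H$ and $p$, and they are evaluated at tuples covered by (P4). The law of the query is therefore identifiable. ∎

### A.4 Necessity in Theorem 3

For each failed condition we build two models on $G$ that depend on an even integer $L$. They will have the same positive observed density for every $L$. Some binary function of the query will equal one with probability tending to $0$ in Model 1, and to $1/2$ in Model 2, as $L\to\infty$. Taking $L$ large then proves non-identifiability. Addition modulo two is written $\oplus$.

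#### A.4.1 A common construction

Let the $\zeta_v$ be independent, with a density that is positive exactly on $\bigcup_{n\in\mathbb Z}[2n,2n+1)$. Define $n_v=1+\sum_{j\in\mathrm{pa}(v)}(n_j+1)$ recursively. The *reading* of a value $x$ of variable $v$ consists of

$$\ell(x)=\lfloor x\rfloor\bmod 2,\qquad \mu_v(x)=\lfloor x/L+1/2\rfloor\bmod 2^{n_v}.$$

Each observed variable has the form

$$x_v=\sigma_v+s_v+\zeta_v+L\,M_v, \tag{6}$$

with the following ingredients.

- The integer $M_v\in[0,2^{n_v})$ has a *flag* $b_v$ as its last binary digit. Its other digits list the readings of the parents of $v$ in $H$.
- A *mark* is a directed edge of $H$ together with one binary digit of the reading of its tail. The bit $\sigma_v$ is the $\oplus$-sum of these digits over the marks on direct edges into $v$. The bit $\delta_v$ is the corresponding sum for mediated edges.
- The bits $s_v$ and $b_v$ may depend on the readings of $x_{D_v}$ and on random bits available to $v$. By default, $s_v$ is a private fair bit and $b_v=0$.

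**Realization on $G$.** Set all scales to one. Give each hidden variable $u$ a noise uniform on $[0,2^n)$, with $n$ sufficiently large. The lowest $n$ digits of $\lfloor u\rfloor$ are then fresh fair bits. In disjoint higher blocks of digits, let $f_u^1$ list the readings of the observed parents of $u$, and let $f_u^2$ list the integer parts of its hidden parents.

The hidden parents of $x_v$ now reveal the readings of $x_{D_v}$. They also reveal the fresh bits of every hidden variable with a hidden path to $x_v$. We can therefore assign a shared fair bit to each bidirected edge, and private fair bits to each vertex with a hidden parent.

In (6), place $\sigma_v$ and the digits from direct parents in $f_v^1$. Take $\epsilon_v=\zeta_v$, and place the rest in $f_v^2$. A vertex without hidden parents always uses the defaults, and for it we take $\epsilon_v=s_v+\zeta_v$. This gives a model of the form (1).

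**Decoding.** Since $L$ is even, every natural term satisfies

$$\ell(x_v)=\sigma_v\oplus s_v. \tag{7}$$

The event $\max_v|\zeta_v|+2<L/2$ has probability tending to one. On it, $\mu_v=M_v$ for every natural term. The readings and flags of all subterms can then be recovered recursively from the query, by a rule that does not depend on the model.

**Separating digits.** Let $c_1\ne c_2$ be terms for a variable $k$. While both are natural, pass to a parent at which their arguments differ. This ends at two distinct terms for one variable, at least one of which is a symbol. The bit $\ell$ of that symbol is fair, by symmetry of the normal law, and it is independent of the other term.

Let $h$ be the digit of the reading of $x_k$ that records $\ell$ at the end of this descent. Then $\Pr(h(c_1)\ne h(c_2))\to1/2$. We say that $h$ *separates* the two terms.

**Parity bits.** For a connected set $F$, choose a bidirected spanning tree. Let $\xi_v$ be the $\oplus$-sum of the shared bits on the tree edges at $v$. The vector $\xi_F$ is uniform subject to $\bigoplus_F\xi_v=0$. Every proper subfamily consists of independent fair bits.

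**Masking and positivity.** Suppose independent fair bits are revealed in topological order, and each is added to a function of the past and of other independent randomness. The results are again independent fair bits, independent of that randomness. We call this *masking*.

In every Model 1 below, the factual $s_v$ are independent fair bits, the vectors $s,b,\zeta$ are independent, and $\Pr(b=0)>0$. On the event $b=0$, Equation (6) is a triangular shift of $s+\zeta$, which has a positive density. Hence Assumption 1 holds.

#### A.4.2 Failure of (R)

Let $F=\langle i\rangle$, and suppose that $\mathcal I=\mathrm{ex}_F(\{c\})$ is incoherent. Then $|F|\ge2$. For each $v\in F\setminus\{i\}$, mark one outgoing edge inside $F$ with $\ell$. These edges form a tree directed toward $i$. There are two cases.

*Case 1: $\mathcal I$ contains a symbol for some $k\in F$.* The descent from $c$ to that symbol gives a directed path from $k$ to $i$ in $F$. Choose the tree to contain this path.

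*Case 2: $\mathcal I$ contains no such symbol.* Let $k$ be the last variable with two terms $c_1,c_2$ in $\mathcal I$. These are arguments of terms for some $v_1,v_2\in F$, and each of $v_1,v_2$ has only one term in $\mathcal I$. Add a mark on an edge from $k$ to $v_1$, and another on an edge from $k$ to $v_2$. Both carry a digit $h$ that separates $c_1$ and $c_2$.

In Model 1, put $s_v=\xi_v\oplus\delta_v$ for $v\in F\setminus\{i\}$. By masking, the factual bits $s_v$ are independent and fair. Model 2 differs only by adding

$$L\big(\sigma_i-(\delta_i\oplus\xi_i)\big)$$

to $x_i$. The first part is placed in $f_i^1$ and the second in $f_i^2$.

Put $\Delta=\sigma_i\oplus\delta_i\oplus\xi_i$. By (7), each natural term of a variable $v\in F\setminus\{i\}$ satisfies $\ell(x_v)=\sigma_v\oplus\delta_v\oplus\xi_v$. Substitute this repeatedly along the tree. In the factual world, the two extra marks cancel and $\Delta=\bigoplus_F\xi_v=0$. The two models therefore have identical factual values.

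Now make the same substitution at $c$, stopping at symbols.

- In Case 1, we obtain $\bigoplus_{F'}\xi_v$ plus bits of symbols, where $i\in F'\subseteq F\setminus\{k\}$. This is a fair bit.
- In Case 2, we obtain $h(c_1)\oplus h(c_2)$.

On the decoding event, the last digit of $\mu_i(c)$ is $0$ in Model 1 and $\Delta$ in Model 2. Recovering this digit from the query passes only through variables later than $i$, whose equations are unchanged. This is the required binary function.

#### A.4.3 A construction for (H) and (M)

Let $C\subseteq F$ be connected sets, and let $F\setminus C\subseteq W\subseteq F$. Suppose the marks satisfy three requirements.

1. They consist of one edge out of each $v\in W$, carrying $\ell$, and possibly two edges out of one vertex that carry the same digit $h$.
2. Every marked edge ends in $F$.
3. Every marked direct edge ends in $W$.

In the factual world, sum the marked digits once by heads and once by tails. By (7),

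$$\bigoplus_{W}\sigma_v\oplus\bigoplus_F\delta_v=\bigoplus_W(\sigma_v\oplus s_v),\qquad\text{so}\qquad \bigoplus_F\delta_v\oplus\bigoplus_Ws_v=0. \tag{8}$$

Both models use these marks. In Model 1, all $s_v$ are private and $b_C$ is a vector of parity bits for $C$. In Model 2, take parity bits $\xi_F$ for $F$ and put

$$s_v=\xi_v\oplus\delta_v\quad(v\in F\setminus C),\qquad b_v=\xi_v\oplus\delta_v\oplus\mathbf 1_W(v)\,s_v\quad(v\in C). \tag{9}$$

The last vertex $v^*$ of $F$ is not in $W$, so it lies in $C$. By masking, the factual bits in (9) for $v\ne v^*$ are independent and fair, and independent of $\zeta$ and the private bits. The $\oplus$-sum of all the equations in (9), together with (8), gives $\bigoplus_Cb_v=0$.

Thus $(s,b,\zeta)$ has the same factual law in both models. By (6), $x$ is the same function of this triple in both, so the observed laws agree.

Choose one natural subterm for each variable of $C$. The binary function is the $\oplus$-sum of their decoded flags. The flags sum to zero in Model 1. It remains to choose $F$, $W$ and the marks, and to compute the sum in Model 2.

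#### A.4.4 Failure of (H)

Let $F$ be a mediated hedge of a district $C$ of $S$, and let $W=\mathrm{up}(F)$. For each $v\in W$, mark with $\ell$ the first edge of a path in $F$ that ends in a mediated edge. If this first edge is direct, its head lies in $W$. So Section A.4.3 applies.

All marks carry $\ell$. By (7) and (9), the bit $\ell$ of every subterm is a function of the symbols, the private bits, and the $\xi_v$ with $v\in(F\cap S)\setminus C$. The sum of the flags is $\bigoplus_C\xi_v$ plus a function of these same quantities.

Since $F\supsetneq C$ is connected and $C$ is a district of $S$, we have $F\not\subseteq S$. The bits $\xi_{F\cap S}$ are therefore independent, and the sum of the flags is fair.

#### A.4.5 Failure of (M)

Let $\mathcal I=\mathrm{ex}_C(\mathcal D_C)$ be incoherent.

*Case 1: two natural subterms of one variable $v\in C$ have different arguments $c_1,c_2$ at a mediated parent $k$.* This case needs no marks. Let $h$ separate $c_1$ and $c_2$, and let $\gamma$ be a private fair bit of $v$. Put $b_v=\gamma$ in Model 1 and $b_v=\gamma\oplus h(x_k)$ in Model 2. By masking, the observed laws agree. The flags of the two subterms have sum $0$ in Model 1 and $h(c_1)\oplus h(c_2)$ in Model 2.

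*Case 2: otherwise.* Each $\delta_v$, $v\in C$, now takes the same value at all natural subterms of variable $v$. Every term of $\mathcal I$ enters the expansion as an argument along some edge, which we call its *entry edge*. This edge is either a mediated edge into $C$, or a direct edge into a vertex of $C$ that has a natural term in $\mathcal I$.

Let $k$ be the last variable at which coherence fails. Let $W_0$ consist of the vertices of $C$ after $k$ that have a term in $\mathcal I$. Each of them has exactly one such term, and it is natural. Mark its entry edge with $\ell$. Then proceed as follows.

- If $k$ has two terms $c_1,c_2$ in $\mathcal I$, mark their entry edges with a separating digit $h$. Put $W=W_0$ and $\Delta=h(c_1)\oplus h(c_2)$.
- Otherwise $k\in C$, and its only term in $\mathcal I$ is a symbol $\tau$. Mark its entry edge with $\ell$. Put $W=W_0\cup\{k\}$ and $\Delta=\ell(\tau)$.

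All marked direct edges end in $W_0$, so Section A.4.3 applies with $F=C$. For $v\in W_0$, evaluate $\sigma_v$ at the term for $v$ in $\mathcal I$. Summing the marks by heads and by tails in the query gives

$$\bigoplus_{W_0}\sigma_v\oplus\bigoplus_C\delta_v=\bigoplus_{W_0}(\sigma_v\oplus s_v)\oplus\Delta .$$

By (9), the flags sum to $\Delta$ in the first alternative and to $\Delta\oplus s_k$ in the second. In both, the sum equals one with probability tending to $1/2$. This completes the proof of Theorem 3. ∎

### A.5 Proofs of Corollary 4 and Theorem 7

*Proof of Corollary 4.* The query $x_Y(\tau)$ has at most one subterm per variable, and symbols only for $T$. So (M) holds. The expansion of $x_i(\tau)$ in (R) contains a symbol for a variable of $\langle i\rangle$ exactly when $\langle i\rangle$ meets $T$. To see this, follow a path in $\langle i\rangle$ from $T$ to $i$ and take its last vertex in $T$. This proves part 1.

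Now add all factual terms. They satisfy (R). Every variable has a natural subterm, so (H) is vacuous. Each $\mathcal D_C$ contains the factual term for every $j\in D(C)$. Hence (M) holds exactly when no mediated argument contains a symbol, which is the stated condition on paths. ∎

*Proof of Theorem 7.* Both updates in Stage 1 are monotone in $F$, and both leave any mediated hedge of $C$ unchanged. The final $F$ therefore contains every mediated hedge of $C$. If it differs from $C$, it is itself a mediated hedge. So the algorithm fails exactly when (R), (M) or (H) fails. Theorem 3 and Section A.3 give the first two claims.

Each loop shrinks $F$ at most $|V|$ times. Closures and expansions are computed by repeated reachability searches, which gives the time bound. ∎

### A.6 Proof of Theorem 5

That 2 implies 1 is immediate.

**3 implies 2.** Let $G$ have projected ADMG $(A,B)$. Suppose that $x_t\in N_i$ for some $t\in T$ and $i\in S$. Then $x_t$ is an ancestor of a hidden parent of $x_i$, so $N_i$ contains all ancestors of $x_t$. For every $a\in\mathrm{an}_A(t)$ this gives $N_a\subseteq N_i$, and hence $\mathrm{nb}[a]\subseteq\mathrm{nb}[i]$. Acyclicity gives $i\notin\mathrm{an}_A(t)$. Thus $i$ dominates $t$, contrary to 3.

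No treatment is therefore an ancestor of a hidden parent of a variable in $S$. It follows that

$$\eta_i(x(\tau))=\eta_i(x)\qquad(i\in S). \tag{10}$$

The map $x\mapsto\eta(x)$ is a triangular bijection that preserves null sets in both directions. So the factual vector $\eta_F$ has a density $\tilde q_F$ that is positive almost everywhere. Define

$$\tilde p_F(x)=\tilde q_F(\eta_F(x))\Big/\prod_{i\in F}g_i^1(x_{K_i}).$$

Then $\tilde p_V=p$. These functions satisfy (P1) for the graph $(A,B)$, by integrating in reverse topological order of $A$. They satisfy (P2), because $\eta_i$ is a function of the noises of $N_i$, and vertices not joined in $B$ have disjoint sets $N_i$. They also satisfy (P3).

The proof of Lemma 1 now applies to $\tilde p$ on $(A,B)$, with no mediated edges. It yields functions $\tilde\rho_i$ and $\tilde\lambda_i$ determined by $(A,B)$ and $p$, where $\tilde\rho_i$ depends only on $\eta_{\langle i\rangle}$.

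For $i\in S$, the closure $\langle i\rangle$ avoids $T$ and so lies in $S$. By (10) and (P4), almost surely,

$$x_i(\tau)=\tilde\lambda_i\big(\tilde\rho_i(x)\mid x(\tau)\big).$$

The right side uses only earlier coordinates of $x(\tau)$, all of which lie in $S\cup T$. This recursion defines $\Gamma$.

**1 implies 3.** Let $G_0$ have the direct edges $A$ and, for each pair in $B$, one hidden root with that pair as its children. Its projected ADMG and its mediation graph are both $(A,B)$. If $t\in\langle i\rangle$ for some $t\in T$ and $i\in S$, Corollary 4 gives non-identifiability already on $G_0$.

Suppose instead that $i\in S$ dominates $t\in T$. Form $G_1$ by adding a new hidden variable $u$ with edges $x_t\to u\to x_i$. This graph is acyclic because $i\notin\mathrm{an}_A(t)$.

All other hidden variables are roots, so only $N_i$ changes. It gains $u$ and the sets $N_a$ for $a\in\mathrm{an}_A(t)$. By domination, this creates no new pair in $B$. Hence $G_1$ also projects to $(A,B)$.

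Since $t\in\mathrm{nb}[t]\subseteq\mathrm{nb}[i]$, the mediation graph of $G_1$ has both $t\rightsquigarrow i$ and $t\leftrightarrow i$. There $t$ lies in the closure of $i$, and Corollary 4 gives non-identifiability on $G_1$. ∎

### A.7 Proof of Theorem 6

Given a 3-CNF formula, arrange vertices in the following consecutive layers:

1. the layer $\{t\}$;
2. for each Boolean variable, a layer with one vertex for each of its two literals;
3. a layer with a single spacer vertex;
4. for each clause, a layer with one vertex for each of its literals;
5. the layer $\{y\}$.

Declare all pairs in consecutive layers invisible. Draw a visible edge from each clause vertex to the vertex of the *complementary* literal in its variable layer. The spacer ensures that these edges do not lie on invisible pairs. We show that the effect of $t$ on $y$ is identifiable exactly when the formula is unsatisfiable.

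Suppose the formula is satisfiable. Fix a satisfying assignment and choose one vertex in each layer, taking a true literal wherever there is a choice. Add direct edges along the chosen vertices from $t$ to $y$, and add a hidden root for each invisible pair.

Unchosen variable vertices have no children, and unchosen clause vertices have no observed parents. No visible edge joins two chosen vertices. The graph is therefore a DAG, and it has the given visibility pattern. The successor $i$ of $t$ is an ancestor of $y$ and satisfies $t\in\langle i\rangle$. By Corollary 4, the effect is not identifiable.

Suppose the formula is unsatisfiable, and that some DAG with this pattern has a directed path from $x_t$ to $x_y$. Consecutive observed vertices on the path form an invisible pair or a visible edge. The path therefore advances by at most one layer at each step, and it first visits the layers in increasing order.

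These first visits select an assignment and one literal from each clause. Some selected clause literal is false. Its visible edge points to an earlier selected vertex, which closes a directed cycle. This is impossible.

Hence $x_t$ is not an ancestor of $x_y$ in any DAG with this pattern. So $x_y(\tau)=x_y$ in every model, and the effect is identifiable. The reduction takes polynomial time. ∎
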